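\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\nsw}{NSW}
\DeclareMathOperator{\opt}{OPT}

\title{The Approximability of Nash Social Welfare\\ with Divisible and Indivisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted Nash social welfare when some goods are indivisible and the others are divisible. An agent's value has two parts: an additive value for her indivisible items, possibly with a cap on their number, and a monotone concave function of her share of the divisible goods. With caps equal to one, this is the mixed integer program behind the algorithm of Garg, Husi\'c and V\'egh for Rado valuations. They approximated it within a factor $2$ and left its complexity open.

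We show that the approximation threshold is exactly $e^{1/e}$. There is a polynomial-time $(e^{1/e}+\eps)$-approximation for arbitrary weights and caps. Every factor below $e^{1/e}$ is NP-hard, already for equal weights, caps equal to one, and Leontief valuations. Substitutes are strictly easier: for caps equal to one and Rado valuations on the divisible goods, we give a $1.37$-approximation for arbitrary weights. This case remains APX-hard, even for linear valuations. Finally, we show that the Eisenberg--Gale program with Rado valuations is not a rational convex program, contrary to an earlier claim, and that solving it exactly is PosSLP-hard.
\end{abstract}

\section{Introduction}

The Nash social welfare (NSW), the weighted geometric mean of the agents' values, is a standard compromise between total welfare and equality. Its algorithmic theory has two halves. For divisible goods and concave valuations, it is maximized by the convex program of Eisenberg and Gale~\cite{EG}. For indivisible goods, it is APX-hard already for additive valuations~\cite{GHM}. Many allocation problems contain goods of both kinds: a user of a computing cluster may receive one machine and a share of the common storage and bandwidth. Mixed problems also serve as relaxations of discrete ones.

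In the \emph{mixed NSW problem} there is a set $\A$ of $n$ agents, a set $\Hs$ of indivisible \emph{items}, and a set $\F$ of divisible \emph{goods}, each in unit supply. Agent $i$ has a weight $w_i>0$, with $\sum_i w_i=1$. She has item values $a_{ij}\ge0$, an integer \emph{cap} $k_i\ge1$, and a monotone concave valuation $u_i:[0,1]^\F\to\R_+$ with $u_i(0)=0$. Let $a_i(S)$ be the total value of her $k_i$ best items in $S$. We wish to maximize
\begin{equation}\label{eq:problem}
\nsw(S,y)=\prod_{i\in\A}\bigl(a_i(S_i)+u_i(y_i)\bigr)^{w_i}
\end{equation}
over disjoint sets $S_i\subseteq\Hs$ and vectors $y_i\ge0$ with $\sum_i y_i\le\one$. The problem is \emph{symmetric} if all weights are equal. If all caps are one, we call it the \emph{mixed matching problem}.

\paragraph{Computational complexity}
For additive valuations and no divisible goods, the first constant factor is due to Cole and Gkatzelis~\cite{CG}. The factor $e^{1/e}\approx1.445$ was obtained by Barman, Krishnamurthy and Vaish~\cite{BKV} in the symmetric case, and by Feng and Li~\cite{FL} for arbitrary weights. The same number is the integrality gap of several relaxations~\cite{BFHLZ,CDG,FHL}. The known NP-hardness is far lower, at $1.069$~\cite{GHM}, and Viswanathan~\cite{Vis} recently went slightly below $e^{1/e}$ in the symmetric case.

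The mixed matching problem was introduced by Garg, Husi\'c and V\'egh~\cite{GHV} as the central step of their algorithm for Rado valuations. They keep $n$ well-chosen items indivisible and make all others divisible. They then pass from this \emph{mixed relaxation} to the mixed matching problem, which they approximate within a factor $2$. For both programs, they leave open whether there is a polynomial-time exact algorithm.

\paragraph{Our contributions}
We determine the approximability of the mixed NSW problem. In this model $e^{1/e}$ is a barrier for all polynomial-time algorithms, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}[Main]\label{thm:main}
Let $\eps>0$.
\begin{enumerate}[label=(\roman*)]
\item There is a deterministic $(e^{1/e}+\eps)$-approximation algorithm for the mixed NSW problem with arbitrary weights and caps, where the $u_i$ are given by value oracles. It runs in time polynomial in the input size and $1/\eps$.
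\item It is NP-hard to approximate the symmetric problem within $e^{1/e}-\eps$ when the $u_i$ are Leontief valuations. This holds for every choice of caps, and in particular for the mixed matching problem.
\end{enumerate}
\end{theorem}

Leontief valuations describe complements and are not subadditive. The valuations of interest in~\cite{GHV} describe substitutes, and for these we can go well below the threshold.

\begin{theorem}\label{thm:rado}
\begin{enumerate}[label=(\roman*)]
\item There is a deterministic polynomial-time $1.37$-approximation algorithm for the mixed matching problem with arbitrary weights when the $u_i$ are Rado valuations.
\item For some constant $c>0$, it is NP-hard to approximate the symmetric problem within $1+c$ when the $u_i$ are linear. This holds for every choice of caps.
\end{enumerate}
\end{theorem}

In our hard instances, $\Hs$ is exactly the set of $n$ items that the algorithm of~\cite{GHV} would keep indivisible. Part (ii) therefore answers both of their questions: caps equal to one give the mixed matching problem, and caps equal to $n$ give their mixed relaxation for additive valuations. Table~\ref{tab} summarizes the bounds.

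\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Valuations $u_i$} & \textbf{Caps equal to one} & \textbf{Arbitrary caps} & \textbf{NP-hard factor}\\ \hline\hline
Linear, Rado & $1.37$ & $e^{1/e}+\eps$ & $1+c$\\ \hline
Leontief, concave & $e^{1/e}+\eps$ & $e^{1/e}+\eps$ & $e^{1/e}-\eps$\\ \hline
\end{tabular}
\caption{Bounds for the mixed NSW problem. The algorithms allow arbitrary weights.}
\label{tab}
\end{table}

Our last result concerns the case with no indivisible items, which is the Eisenberg--Gale program. According to~\cite[Lemmas 3.7 and 5.1]{GHV}, for Rado valuations this program has a rational optimum of polynomial bit length, computable in polynomial time. We show that this is false. Recall that PosSLP is the problem of deciding whether a straight-line program with operations $+,-,\times$ and the constant $1$ computes a positive integer. A polynomial-time algorithm for it would also solve the sum-of-square-roots problem~\cite{ABKM}.

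\begin{theorem}\label{thm:eg}
Consider the symmetric Eisenberg--Gale program with assignment valuations that have at most three slots each.
\begin{enumerate}[label=(\roman*)]
\item There is an instance with three unit-demand agents and no rational optimal solution.
\item It is PosSLP-hard to decide whether the optimal value of a given agent exceeds $1$.
\item There are instances of size $\mathrm{poly}(D)$ in which this value differs from $1$ by a nonzero amount smaller than $2^{-2^D}$.
\end{enumerate}
\end{theorem}

The approximation guarantees stated in~\cite{GHV} remain valid, as they are implied by later work~\cite{BFHLZ}. We stress that our results concern problems with divisible goods. They do not improve the approximation factor for Rado valuations when all goods are indivisible.

\subsection{Main ideas}

One example explains the constant $e^{1/e}$. Suppose that all but a $\lambda$ fraction of the agents can receive a very valuable item. A convex relaxation may let every agent miss out with probability $\lambda$, and promise her a full divisible bundle in that event. On average this reserves only a $\lambda$ fraction of the bundle for her. If she gets no more than that, we lose a factor $\lambda^{-\lambda}$, which is largest at $\lambda=1/e$.

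Theorem~\ref{thm:main}(i) says that no instance is worse than this. It is a short adaptation of the convex program of Feng, Hu and Li~\cite{FHL}. To do better, an algorithm must choose the agents who miss out so that they hardly compete with each other. With Leontief valuations, a single overloaded good limits an agent. The choice then amounts to finding a large independent set in a hypergraph that has a nearly balanced colouring. Guruswami and Lee~\cite{GL} proved this to be NP-hard, and their theorem gives exactly the factor $\lambda^{-\lambda}$.

With Rado valuations, an overloaded good costs an agent only the part of her value that comes from that good. A random choice of the agents who miss out would then work well. The obstacle is that the items must form a matching, and long alternating paths can tie the outcomes of many agents together. We cut these paths by making each agent give up either her item or her divisible bundle, whichever matters less. This is expensive when the two have similar values, but in that case averaging loses little. A convex combination of the two guarantees gives $1.37$. The plan of rounding the valuable items first and then redistributing the rest is also used by Viswanathan~\cite{Vis} for additive valuations.

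For Theorem~\ref{thm:eg}, a cycle of goods shared by many agents acts as one real variable. Four agents suffice to multiply two such variables, up to terms of higher order. As in Etessami and Yannakakis~\cite{EY}, repeated squaring provides a scale at which these terms are negligible.

\subsection{Further related work}

\paragraph{Submodular valuations}
After~\cite{GHV}, constant factors for indivisible goods and submodular valuations were found in the symmetric case~\cite{GHLVV,LV} and then for arbitrary weights~\cite{FHLZ}. Bei et al.~\cite{BFHLZ} obtain $3.56+\eps$, and factors below $e/(e-1)$ are NP-hard~\cite{GKK}.

\paragraph{Mixed goods}
Bei et al.~\cite{BLLLL} study envy-based fairness with both divisible and indivisible goods.

\paragraph{Exact solutions}
Rational convex programs were defined by Vazirani~\cite{Vaz}. The Eisenberg--Gale program with unit-demand agents is closely related to the Nash bargaining model of matching markets~\cite{HV}. Tarasov and Vyalyi~\cite{TV} proved PosSLP-hardness for exact semidefinite programming.

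\paragraph{Organization of the paper}
Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:overview} describes both algorithms and derives their guarantees from two rounding lemmas, which are proved in Sections~\ref{sec:concave} and~\ref{sec:pipage}. Section~\ref{sec:hard} contains the hardness of approximation results, and Section~\ref{sec:eg} proves Theorem~\ref{thm:eg}. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Let $\opt$ be the maximum of~\eqref{eq:problem}. We assume $\opt>0$, since otherwise every allocation is optimal. We write $\sigma\circ y$ for the coordinatewise product of two vectors.

\subsection{Valuation functions}

A \emph{value oracle} returns $u_i(y)$ for a rational vector $y$, as a rational number of polynomial length. We use \emph{Leontief valuations} of the form $u(y)=\min_{g\in D}y_g$, for a nonempty set $D\subseteq\F$.

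A (continuous) \emph{Rado valuation}~\cite{GHV} is given by a bipartite graph between $\F$ and a set $V$ of \emph{slots}, edge values $b_{gk}\ge0$, and a rank oracle $r$ for a matroid on $V$. It is defined by
\begin{equation}\label{eq:rado}
u(y)=\max\Bigl\{\sum_{g,k}b_{gk}z_{gk}:\ z\ge0,\ \ \sum_k z_{gk}\le y_g\ \ \forall g\in\F,\ \ \sum_{g}\sum_{k\in T}z_{gk}\le r(T)\ \ \forall T\subseteq V\Bigr\}.
\end{equation}
This linear program can be solved in polynomial time. The free matroid gives the \emph{assignment valuations}. These include the linear valuations and, with a single slot, the \emph{unit-demand} valuations.

Our algorithm uses only the following property, which was observed in~\cite[Section 5.2]{GHV}.

\begin{definition}\label{def:local}
A valuation $u$ is \emph{locally additive} if for every $y$ with $u(y)>0$ we can compute a probability vector $c\in\R_+^\F$ in polynomial time such that
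\[
u(\sigma\circ y)\ge u(y)\sum_{g\in\F}c_g\sigma_g\qquad\text{for all }\sigma\in[0,1]^\F .
\]
\end{definition}

For a Rado valuation, take an optimal $z$ in~\eqref{eq:rado} and let $c_g=\sum_k b_{gk}z_{gk}/u(y)$. The inequality holds because $(\sigma_gz_{gk})$ is feasible for $\sigma\circ y$.

\subsection{Solving the convex programs}\label{sec:convex}

We use the ellipsoid method in the following standard form~\cite{GLS}. Suppose that a concave function on an explicitly given polytope can be evaluated efficiently to any precision, and has a Lipschitz constant of polynomial bit length. Then it can be maximized within an additive error $\eps$ in polynomial time.

To obtain Lipschitz functions, we restrict all divisible bundles to the box $[\eps/n,1]^\F$. Replacing each $y_i$ by $(1-\eps)y_i+(\eps/n)\one$ keeps an allocation feasible, and by concavity it loses a factor of at most $1-\eps$. On the box, $u_i\ge(\eps/n)u_i(\one)$, and the slope of $u_i$ along each coordinate lies in $[0,(n/\eps)u_i(\one)]$. If $u_i(\one)=0$, then $u_i\equiv0$.

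Elsewhere, logarithms are computed accurately enough that the total error in $\ln\nsw$ is at most $\eps$.

\section{Overview of the approach}\label{sec:overview}

\subsection{Concave valuations}

Let $\chi(z)=z/e$ for $0\le z\le e$, and $\chi(z)=\ln z$ for $z\ge e$. This function is increasing and concave with $\chi(0)=0$, and hence subadditive. It satisfies $\ln z\le\chi(z)\le z/e$. For a fractional assignment $x_i\in[0,1]^\Hs$, a bundle $y_i$ and a number $t>0$, define
\[
L_i(x_i,y_i,t)=\ln t-\frac1e+\frac{u_i(y_i)}{et}+\sum_{j\in\Hs}x_{ij}\,\chi\Bigl(\frac{a_{ij}}t\Bigr).
\]
Up to a rescaling of $t$ and an additive constant, this is the function of~\cite{FHL} with an extra term for the divisible goods.

Let $t_i^-=(\eps/n)u_i(\one)$ if $u_i\not\equiv0$, and otherwise let $t_i^-$ be the least positive $a_{ij}$. Let $t_i^+=u_i(\one)+\sum_ja_{ij}$. Let $T_i$ consist of the numbers $t_i^-(1+\eps)^h$, $h=0,1,\dots$, up to the first one that is at least $t_i^+$. We consider the program
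\begin{equation}\label{prog:concave}
\begin{aligned}
\max\quad&\sum_{i\in\A}w_i\min_{t\in T_i}L_i(x_i,y_i,t)\\
\text{s.t.}\quad&x\ge0,\qquad \sum_ix_{ij}\le1\ \ \forall j,\qquad\sum_jx_{ij}\le k_i\ \ \forall i,\\
&x_{ij}=0\ \text{ if }a_{ij}=0,\qquad\sum_jx_{ij}\ge1\ \text{ if }u_i\equiv0,\\
&y_i\ge(\eps/n)\one\ \ \forall i,\qquad\sum_iy_i\le\one .
\end{aligned}
\end{equation}
Its objective is concave, and Section~\ref{sec:convex} applies.

\begin{lemma}\label{lem:value}
The optimum of~\eqref{prog:concave} is at least $\ln((1-\eps)\opt)-1/e$.
\end{lemma}
\begin{proof}
Take an optimal allocation, discard the items that contribute no value, and move the bundles into the box. The result $(S,y)$ gives a feasible solution. For every $t>0$, the properties of $\chi$ show that
\[
L_i(x_i,y_i,t)\ge\ln t-\frac1e+\chi\Bigl(\frac{a_i(S_i)+u_i(y_i)}t\Bigr)\ge\ln\bigl(a_i(S_i)+u_i(y_i)\bigr)-\frac1e .\qedhere
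\]
\end{proof}

The next lemma is proved in Section~\ref{sec:concave}.

\begin{lemma}\label{lem:round}
Given a feasible solution $(x,y)$ of~\eqref{prog:concave}, we can compute in polynomial time a distribution $S$ over polynomially many allocations of $\Hs$ such that, for every agent $i$,
\[
\mathbb{E}\ln\bigl(a_i(S_i)+u_i(y_i)\bigr)\ge\min_{t\in T_i}L_i(x_i,y_i,t)-\eps .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Solve~\eqref{prog:concave} within $\eps$ and return the best allocation from Lemma~\ref{lem:round}. By Lemma~\ref{lem:value}, it has $\ln\nsw\ge\ln\opt-1/e-O(\eps)$. It remains to rescale $\eps$.
\end{proof}

\subsection{Rado valuations}

Now let all caps be one, and let the $u_i$ be locally additive. The algorithm has four phases.
\begin{enumerate}[label=\textbf{Phase \Roman*},leftmargin=*,align=left]
\item Solve a relaxation in which an agent's bundle may depend on her item.
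\item Round it by giving each agent her average bundle.
\item Round it by giving each agent either an item or a bundle.
\item Return the better of the two allocations.
\end{enumerate}

\paragraph{Phase I: The relaxation}
We add $n$ worthless items, so that we may require each agent to get exactly one item. We only use pairs $(i,j)$ with $a_{ij}+u_i(\one)>0$. With variables $x_{ij}\in\R$ and $z_{ij}\in\R^\F$, the relaxation is
\begin{equation}\label{prog:rado}
\begin{aligned}
\max\quad&\sum_{i,j}w_ix_{ij}\ln\bigl(a_{ij}+u_i(z_{ij}/x_{ij})\bigr)\\
\text{s.t.}\quad&x\ge0,\qquad\sum_jx_{ij}=1\ \ \forall i,\qquad\sum_ix_{ij}\le1\ \ \forall j,\\
&(\eps/n)x_{ij}\one\le z_{ij}\le x_{ij}\one\ \ \forall i,j,\qquad\sum_{i,j}z_{ij}\le\one .
\end{aligned}
\end{equation}
Terms with $x_{ij}=0$ are zero. Each term is the perspective of a bounded, concave, Lipschitz function on the box, so it is concave and Lipschitz. By Section~\ref{sec:convex}, we can find a feasible solution of value
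\begin{equation}\label{eq:Lambda}
\Lambda\ge\ln((1-\eps)\opt)-\eps .
\end{equation}
Fix this solution. For $x_{ij}>0$, define
\[
t_{ij}=u_i(z_{ij}/x_{ij}),\qquad s_{ij}=\frac{t_{ij}}{a_{ij}+t_{ij}}\in[0,1].
\]
Thus $s_{ij}$ is the share of the value that comes from divisible goods. We bound the losses of both roundings in terms of these shares.

\paragraph{Phase II: Averaging the bundles}
Let $B=0.411$ and $f_1(s)=s\ln(s/B)-s$, with $f_1(0)=0$.

\begin{lemma}\label{lem:average}
In polynomial time we can find an allocation with
\[
\ln\nsw\ge\Lambda-B-\sum_{i,j}w_ix_{ij}f_1(s_{ij}).
\]
\end{lemma}
\begin{proof}
Give agent $i$ the bundle $y_i=\sum_jz_{ij}$. By concavity, $u_i(y_i)\ge\bar t_i:=\sum_jx_{ij}t_{ij}$. Assign the items by a maximum weight matching that covers $\A$, with weights $w_i\ln(a_{ij}+\bar t_i)$. The bipartite matching polytope is integral, so
\[
\ln\nsw\ge\sum_{i,j}w_ix_{ij}\ln(a_{ij}+\bar t_i).
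\]
An agent with $u_i\equiv0$ loses nothing and has all $s_{ij}=0$. For any other agent, all $t_{ij}$ are positive. Dropping the indices, the weighted AM--GM inequality gives
\[
\frac{a+\bar t}{a+t}=(1-s)+s\,\frac{\bar t}{t}\ge\Bigl(\frac{\bar t}t\Bigr)^{s}.
\]
The inequality $\ln z\le z-1$ at $z=Bt/(s\bar t)$ gives $s\ln(t/\bar t)\le Bt/\bar t+f_1(s)$. Hence
\[
\ln(a_{ij}+\bar t_i)\ge\ln(a_{ij}+t_{ij})-Bt_{ij}/\bar t_i-f_1(s_{ij}).
\]
Multiply by $w_ix_{ij}$, sum, and use $\sum_jx_{ij}t_{ij}/\bar t_i=1$.
\end{proof}

\paragraph{Phase III: An item or a bundle}
Let $\alpha=0.106$ and $\beta=0.231$, and define
\[
f_2(s)=\begin{cases}-\ln(1-s)&\text{if }s\le5/9,\\ \beta-\ln s&\text{if }s>5/9.\end{cases}
\]
The next lemma is proved in Section~\ref{sec:pipage}. It is the only step that needs local additivity.

\begin{lemma}[Key rounding lemma]\label{lem:pipage}
In polynomial time we can find an allocation with
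\[
\ln\nsw\ge\Lambda-\alpha-\sum_{i,j}w_ix_{ij}f_2(s_{ij}).
\]
\end{lemma}

\paragraph{Phase IV: Combining the two roundings}
The function $f_2$ is largest at intermediate shares, where $f_1$ is well below zero.

\begin{proof}[Proof of Theorem~\ref{thm:rado}(i)]
Let $f=0.68f_1+0.32f_2$. We claim that $f\le0$ on $[0,1]$. The function is convex on $[0,5/9]$ and on $(5/9,1]$, so it suffices to check the ends of these intervals.
\begin{itemize}
\item At $s=0$ we have $f(0)=0$.
\item At $s=5/9$ we have $f_1(5/9)<-0.388$. The two one-sided values of $f_2$ are $\ln(9/4)$ and $\beta+\ln(9/5)$, both below $0.819$. Moreover, $0.32\cdot0.819<0.263<0.68\cdot0.388$.
\item At $s=1$ we have $f_1(1)<-0.110$, and $0.32\cdot0.231<0.074<0.68\cdot0.110$.
\end{itemize}
By Lemmas~\ref{lem:average} and~\ref{lem:pipage}, the better of the two allocations has
\[
\ln\nsw\ge\Lambda-0.68B-0.32\alpha=\Lambda-0.3134 .
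\]
Since $\ln1.37>0.3148$, the theorem follows from~\eqref{eq:Lambda} with $\eps=10^{-4}$.
\end{proof}

\section{Rounding for concave valuations}\label{sec:concave}

We first compare $\chi$ with the logarithm.

\begin{claim}\label{cl:chi}
If $a\ge0$ and $\max\{0,1-a\}\le\rho\le1$, then $\ln(a+\rho)\ge\chi(a)+(\rho-1)/e$.
\end{claim}
\begin{proof}
The difference of the two sides is concave in $\rho$, so we check the extreme values of $\rho$. If $\rho=1-a$, then $a\le1$ and both sides vanish. If $\rho=1$, we need $\ln(1+a)\ge\chi(a)$. This is clear for $a=0$ and for $a\ge e$, and follows on $[0,e]$ by concavity. If $\rho=0$, then $a\ge1$ and we need $\ln a\ge\chi(a)-1/e$. This is clear for $a=1$ and for $a\ge e$, and follows on $[1,e]$ by concavity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We use the rounding of Shmoys and Tardos~\cite{ST}, as in~\cite{FL}. For each agent $i$, list her fractional items in order of decreasing value. Cut the list into consecutive groups of total fraction $1$; the last group may be smaller. This defines a fractional matching between groups and items. Write it as a convex combination of polynomially many matchings.

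In the resulting distribution, $i$ receives $j$ with probability $x_{ij}$. She always gets one item from each full group, and at most one from a last, smaller group. In particular $|S_i|\le k_i$, so $a_i$ is additive on $S_i$.

Fix $i$, and let $m$ be the least value of $a_i(S_i)$ in the support. The item of one outcome in group $h+1$ is worth no more than the item of any other outcome in group $h$. Hence every outcome is worth at most $m$ once its best item is removed.

Let $t=m+u_i(y_i)$. The constraints of~\eqref{prog:concave} give $t_i^-\le t\le t_i^+$. For an outcome $S_i$, let $at$ be the value of its best item, with $a=0$ if $S_i$ is empty. Let $\rho t$ be the value of the other items plus $u_i(y_i)$. Then $0\le\rho\le1\le a+\rho$. By Claim~\ref{cl:chi} and the bound $\chi(z)\le z/e$,
\[
\ln\bigl(a_i(S_i)+u_i(y_i)\bigr)\ge\ln t+\chi(a)+\frac{\rho-1}e\ge\ln t-\frac1e+\frac{u_i(y_i)}{et}+\sum_{j\in S_i}\chi\Bigl(\frac{a_{ij}}t\Bigr).
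\]
The expectation of the right side is $L_i(x_i,y_i,t)$. Finally, choose $t'\in T_i$ with $t\le t'\le(1+\eps)t$. Since $L_i-\ln t$ is nonincreasing in $t$, we have $L_i(x_i,y_i,t)\ge L_i(x_i,y_i,t')-\eps$.
\end{proof}

\section{Phase III: An item or a bundle}\label{sec:pipage}

This section proves Lemma~\ref{lem:pipage}. Call a pair $(i,j)$ with $x_{ij}>0$ an \emph{item pair} if $s_{ij}\le5/9$, and a \emph{bundle pair} otherwise. Item pairs have $a_{ij}>0$ and bundle pairs have $t_{ij}>0$. For a fractional matching $p$ on the item pairs, let $\lambda_i(p)=1-\sum_jp_{ij}$. Let $p^0$ be the restriction of $x$ to the item pairs, and let $\lambda^0=\lambda(p^0)$.

Let $\A'=\{i:\lambda_i^0>0\}$. For $i\in\A'$, define her \emph{demand} as
\[
d_i=\frac1{\lambda_i^0}\sum_{j:\,(i,j)\text{ bundle pair}}z_{ij}\in[0,1]^\F .
\]
Let $d_i=0$ for the other agents. By feasibility, and by concavity of $u_i$ and of the logarithm,
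\begin{equation}\label{eq:demand}
\sum_i\lambda_i^0d_i\le\one,\qquad\qquad\lambda_i^0\ln u_i(d_i)\ge\sum_{j:\,(i,j)\text{ bundle pair}}x_{ij}\ln t_{ij}\quad\forall i\in\A' .
\end{equation}
For $i\in\A'$, let $c_i$ be the vector given by Definition~\ref{def:local} for $u_i$ at $d_i$.

\paragraph{The potential}
For $\lambda\in[0,1]^\A$, an agent $i$ and a good $g$, let
\[
C_{ig}(\lambda)=\lambda_i\Bigl(d_{ig}+\sum_{k\ne i}\lambda_kd_{kg}-1+(1-d_{ig})\prod_{k\ne i}(1-\lambda_kd_{kg})\Bigr).
\]
This will bound the overload that $i$ meets on $g$. Let $\theta=\ln(3/2)-1/3$. The tangent of $\ln(1+q)$ at $q=1/2$ gives
\begin{equation}\label{eq:tangent}
\ln(1+q)\le\theta+\tfrac23q\qquad\text{for all }q\ge0 .
\end{equation}
Define
\[
\Phi(p)=\sum_{i,j}w_ip_{ij}\ln a_{ij}+\sum_{i\in\A'}w_i\Bigl(\lambda_i(p)\bigl(\ln u_i(d_i)-\theta\bigr)-\frac23\sum_gc_{ig}C_{ig}(\lambda(p))\Bigr).
\]
Lemma~\ref{lem:pipage} is the combination of the next three claims.

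\begin{claim}
$\Phi(p^0)\ge\Lambda-\alpha-\sum_{i,j}w_ix_{ij}f_2(s_{ij})$.
\end{claim}
\begin{proof}
Fix $i\in\A'$ and $g$. Write $\lambda=\lambda_i^0$, $d=d_{ig}$, $\nu=\sum_{k\ne i}\lambda_k^0d_{kg}$ and $\kappa=1-1/e$. By~\eqref{eq:demand}, $0\le\nu\le1-\lambda d$. The product in $C_{ig}(\lambda^0)$ is therefore at most $e^{-\nu}\le1-\kappa\nu$. It follows that
\[
C_{ig}(\lambda^0)\le\lambda\nu(1-\kappa+\kappa d)\le(1-\lambda d)\bigl((1-\kappa)\lambda+\kappa\lambda d\bigr)\le\frac{(\kappa+(1-\kappa)\lambda)^2}{4\kappa}\le\frac{\kappa^2+(1-\kappa^2)\lambda}{4\kappa}.
\]
The third step is AM--GM for the two numbers $\kappa(1-\lambda d)$ and $(1-\kappa)\lambda+\kappa\lambda d$. The last step is convexity in $\lambda\in[0,1]$. Since $c_i$ is a probability vector,
\[
\theta\lambda+\frac23\sum_gc_{ig}C_{ig}(\lambda^0)\le\frac\kappa6+\Bigl(\theta+\frac{1-\kappa^2}{6\kappa}\Bigr)\lambda\le\alpha+\beta\lambda .
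\]
Here we used $\kappa/6<0.1054$, $\theta<0.0722$ and $(1-\kappa^2)/(6\kappa)<0.1584$. Together with~\eqref{eq:demand}, this gives
\[
\Phi(p^0)\ge\sum_{\text{item pairs}}w_ix_{ij}\ln a_{ij}+\sum_{\text{bundle pairs}}w_ix_{ij}(\ln t_{ij}-\beta)-\alpha .
\]
The claim follows from $a_{ij}=(1-s_{ij})(a_{ij}+t_{ij})$ and $t_{ij}=s_{ij}(a_{ij}+t_{ij})$.
\end{proof}

\begin{claim}\label{cl:pipage}
In polynomial time we can find an integral matching $p$ on the item pairs that covers $\A\setminus\A'$ and satisfies $\Phi(p)\ge\Phi(p^0)$.
\end{claim}
\begin{proof}
Each $C_{ig}$ is multilinear. For distinct $i,k,l$, its mixed derivatives are
\[
\frac{\partial^2C_{ig}}{\partial\lambda_i\partial\lambda_k}=d_{kg}\Bigl(1-(1-d_{ig})\prod_{h\ne i,k}(1-\lambda_hd_{hg})\Bigr),\qquad
\frac{\partial^2C_{ig}}{\partial\lambda_k\partial\lambda_l}=\lambda_i(1-d_{ig})d_{kg}d_{lg}\prod_{h\ne i,k,l}(1-\lambda_hd_{hg}).
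\]
Both are nonnegative. Hence $-C_{ig}$ is convex along any segment on which at most one coordinate changes, or two coordinates change in opposite directions.

We apply pipage rounding~\cite{AS}, starting from $p^0$. Among the fractional edges, choose a cycle if there is one, and otherwise a path between two leaves. Add $\delta$ and $-\delta$ alternately along it, where $\delta$ ranges over the interval in which all edges stay in $[0,1]$. Only the degrees of the two ends of a path can change. An end has no other positive edge, so $p$ remains a fractional matching. An agent of degree $1$ is never an end, so she keeps degree $1$.

At most two of the numbers $\lambda_i(p)$ change. If two change, then the path joins two agents and has even length, so they change in opposite directions. Thus $\Phi$ is convex in $\delta$, and it does not decrease at one of the two ends of the interval. Moving there makes one more edge integral. We repeat until $p$ is integral.
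\end{proof}

\begin{claim}
The matching $p$ of Claim~\ref{cl:pipage} can be completed to an allocation with $\ln\nsw\ge\Phi(p)$.
\end{claim}
\begin{proof}
Matched agents receive their items. They have $\lambda_i(p)=0$, so each contributes exactly $w_i\ln a_{ij}$ to $\Phi(p)$.

Let $W\subseteq\A'$ be the set of unmatched agents, and let $\ell_g=\sum_{i\in W}d_{ig}$. Give each $i\in W$ the bundle $y_{ig}=d_{ig}/\max\{1,\ell_g\}$. This is feasible. Since $\prod_{k\in W}(1-d_{kg})\ge\max\{0,1-\ell_g\}$, for $i\in W$ we have
\[
1+C_{ig}(\lambda(p))=\ell_g+\prod_{k\in W}(1-d_{kg})\ge\max\{1,\ell_g\}.
\]
Local additivity, concavity of the logarithm and~\eqref{eq:tangent} now give
\[
\ln u_i(y_i)\ge\ln u_i(d_i)-\sum_gc_{ig}\ln\max\{1,\ell_g\}\ge\ln u_i(d_i)-\theta-\frac23\sum_gc_{ig}C_{ig}(\lambda(p)).
\]
Multiplied by $w_i$, the right side is the contribution of $i$ to $\Phi(p)$.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}

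Both lower bounds use the same items. Suppose we are given $n$ symmetric agents with valuations $u_i\le1$, and integers $s\le n$ and $M\ge1$. We create $n-s$ \emph{large} items worth $M$ to everyone, and $s$ \emph{small} items worth $1/M$ to everyone. The caps are arbitrary.

In both constructions, every single divisible good is worth less than $1/M$. Hence the best allocation of one good or item per agent uses exactly these $n$ items. They are the set of most preferred items in the sense of~\cite{GHV}.

\begin{lemma}\label{lem:gap}
Let $0<P,P'\le1$ and $s'\le s$.
\begin{enumerate}[label=(\alph*)]
\item If some division of $\F$ gives value at least $P$ to $s$ agents, then $\opt^n\ge M^{n-s}P^s$.
\item If every division of $\F$ gives value more than $P'$ to at most $s'$ agents, then
\[
\opt^n\le M^{n-s}(P')^{s-s'}\Bigl(1+\frac1{MP'}\Bigr)^n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), give one large item to each of the other agents.

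For (b), take any allocation, and suppose agent $i$ has $h_i$ large and $h_i'$ small items. Let $V_i=(M+1)^{h_i}$ if $h_i\ge1$, and $V_i=\max\{u_i(y_i),P'\}$ otherwise. Since $V_i\ge P'$, her value is at most
\[
V_i+h_i'/M\le V_i\bigl(1+1/(MP')\bigr)^{h_i'}.
\]
At least $s$ agents have $h_i=0$. All of them have $V_i\le1$, and at least $s-s'$ have $V_i=P'$. Thus $\prod_iV_i\le(M+1)^{n-s}(P')^{s-s'}$. The bound follows from $\sum_ih_i'\le s$ and $M+1\le M(1+1/(MP'))$.
\end{proof}

\subsection{Leontief valuations}

\begin{theorem}[Guruswami and Lee~\cite{GL}]\label{thm:GL}
Fix integers $Q,q\ge2$ and a number $\delta>0$. Given a $Qq$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] The vertices can be coloured with $q$ colours so that every hyperedge contains each colour at least $Q-1$ times.
\item[No:] Every set of at least $\delta n$ vertices contains a hyperedge.
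\end{description}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take such a hypergraph and an integer $r$ with $1\le r<q$. The agents are the vertices. There is one divisible good for each hyperedge, and there are two private goods for each agent. Let $u_i(y)$ be the minimum of $y_g$ over the hyperedges containing $i$ and her private goods. Let $s=\lceil rn/q\rceil$.

In the Yes case, choose $s$ vertices from the $r$ largest colour classes. A hyperedge contains at most
\[
Qq-(q-r)(Q-1)\le Qr+q
\]
of them. Sharing each good equally among the chosen agents who need it shows that Lemma~\ref{lem:gap}(a) applies with $P=1/(Qr+q)$.

In the No case, the agents with value more than $1/(Qq)$ cannot contain a hyperedge, since its good would be overallocated. So Lemma~\ref{lem:gap}(b) applies with $P'=1/(Qq)$ and $s'=\delta n$, provided that $\delta\le r/q$.

For $Q\ge q$ we have $P\ge P'$. The logarithms of the two bounds on $\opt$ then differ by at least
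\[
\frac rq\ln\frac{Qq}{Qr+q}-\delta\ln(Qq)-\ln\Bigl(1+\frac{Qq}M\Bigr).
\]
Choose $r/q$ close to $1/e$, then $Q$ large, and then $\delta$ small and $M$ large. All of these are constants, and the difference can be made arbitrarily close to $1/e$.
\end{proof}

\subsection{Linear valuations}

\begin{proof}[Proof of Theorem~\ref{thm:rado}(ii)]
There is a constant $\delta>0$ for which the following problem is NP-hard~\cite{BK}. Given an $n$-vertex graph of maximum degree $3$ and an integer $s$, distinguish whether its independence number is at least $s$ or at most $s-\delta n$.

The agents are the vertices. Create a block of $M$ goods for each edge, and associate it with both ends. Add private blocks so that each agent has exactly three blocks. She values each good in her blocks linearly, at $1/(3M)$ per unit.

An independent set of size $s$ gives Lemma~\ref{lem:gap}(a) with $P=1$. Two adjacent agents have total value at most $5/3$ from $\F$, so the agents with value more than $5/6$ form an independent set. In the second case, Lemma~\ref{lem:gap}(b) therefore applies with $P'=5/6$ and $s'=s-\delta n$. The two bounds on $\opt$ differ by the factor $(6/5)^\delta/(1+6/(5M))$. This exceeds $1$ for a large constant $M$.
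\end{proof}

\section{The Eisenberg--Gale program with Rado valuations}\label{sec:eg}

We now consider the program
\begin{equation}\tag{EG}\label{prog:eg}
\max\Bigl\{\sum_{i\in\A}\ln u_i(y_i):\ y\ge0,\ \sum_iy_i\le\one\Bigr\}.
\end{equation}
The logarithm is strictly concave, so all optimal solutions give an agent the same value. The rationality proof in~\cite[Lemma 5.1]{GHV} considers the sum of the price of a good and the multipliers of a slot, and replaces the reciprocal of each such sum by a new variable. The resulting linear system does not force the new variables to arise from prices and multipliers. We show that the conclusion itself fails.

\subsection{Cycles as real variables}

\begin{lemma}\label{lem:market}
Let $\ell_1,\dots,\ell_n$ be linear forms on $\R^K$, each written as a sum of one, two or three terms $\sigma\xi_k$ with rational $|\sigma|\le1$. Suppose that each variable occurs in at least $2$ and at most $N$ terms. Let $\eta$ be rational with $0<\eta<1/(24N)$, and let $F(\xi)=\sum_i\ln(1+\ell_i(\xi))$.

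In polynomial time we can construct assignment valuations, with one slot per term, that have the following property. If $\xi\in[-\eta,\eta]^K$ satisfies $\nabla F(\xi)=0$, then the optimal value of agent $i$ in~\eqref{prog:eg} is $1+\ell_i(\xi)$.
\end{lemma}
\begin{proof}
Agent $i$ has one slot for each of the $m_i\le3$ terms of $\ell_i$. For each variable, arrange the slots of its terms in a cycle, and place a new good between every two consecutive slots. The slot of a term $\sigma\xi_k$ of $\ell_i$ values the preceding good at $1/m_i+\sigma\eta$ and the following good at $1/m_i-\sigma\eta$. By~\eqref{eq:rado}, the program~\eqref{prog:eg} maximizes a concave function over the fractional matchings of these disjoint even cycles.

Let $z$ be the fractional matching in which each slot of $\xi_k$ takes $\frac12+\frac{\xi_k}{2\eta}$ of the preceding good and $\frac12-\frac{\xi_k}{2\eta}$ of the following good. It gives agent $i$ the value $1+\ell_i(\xi)$. The gradient of the objective at $z$ weights each edge of agent $i$ by its value times $\mu_i=1/(1+\ell_i(\xi))\in[1/2,2]$.

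Consider the cycle of $\xi_k$. The weights of its two perfect matchings differ by $2\eta\,\partial F/\partial\xi_k=0$. The weight of any matching on this cycle is within $2N\eta$ of the sum of $\mu_i/m_i$ over the slots it covers. Each slot contributes at least $1/6>4N\eta$ to that sum. Hence both perfect matchings have maximum weight. On each cycle, $z$ is a convex combination of these two matchings. Thus $z$ maximizes the linearization of the objective at $z$, and so it is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eg}(i)]
Take one variable, the three forms $\xi$, $-\xi$, $\xi/100$, and $\eta=1/100$. The equation $F'(\xi)=0$ reads $3\xi^2+200\xi-1=0$. It has the irrational root $\xi=(\sqrt{10003}-100)/3\in(0,\eta)$. So the optimal value of the first agent is irrational, whereas rational bundles have rational values.
\end{proof}

\subsection{A multiplication gadget}

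The gadget consists of four agents. Let
\[
\Gamma(a,b,c)=\ln(1+a+b+c)+\ln(1+a-b-c)+\ln(1-a+b-c)+\ln(1-a-b+c).
\]
This is a symmetric function, equal to $\ln\Pi$ for
\[
\Pi=1-2(a^2+b^2+c^2)+8abc+a^4+b^4+c^4-2(a^2b^2+b^2c^2+c^2a^2).
\]
Suppose that $|a|,|b|,|c|\le\rho\le1/100$. Then $|\Pi-1|\le7\rho^2$, and
\begin{equation}\label{eq:gneg}
\Gamma\le\Pi-1\le-(a^2+b^2+c^2).
\end{equation}
Also $\partial\Pi/\partial c=4\bigl(2ab-c(1+a^2+b^2-c^2)\bigr)$. Dividing by $\Pi$ gives
\begin{equation}\label{eq:gder}
\frac14\cdot\frac{\partial\Gamma}{\partial c}=2ab\,\tau-c\,\tau',\qquad\text{where }|\tau-1|,|\tau'-1|\le10\rho^2 .
\end{equation}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:eg}(ii) and (iii)]
Take a straight-line program that computes $X$. Extend it to compute $2X-1$, which is nonzero, and is positive exactly when $X>0$. Let $D\ge1$ be its number of operations.

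\paragraph{Layers}
We rewrite the program in layers $0,\dots,D$. Layer $0$ holds the constant $1$. Layer $h$ holds this constant and the first $h$ intermediate results. An old result is copied as $v\cdot1$, and a new one has the form $v\cdot v'$ or $v\cdot1\pm v'\cdot1$. Thus each entry $k$ is a quadratic form $Q_k$ in the previous layer, with at most two monomials and coefficients $\pm1$. By induction, its value $X_k$ satisfies $|X_k|\le2^{2^h-1}$ in layer $h$.

Let $R=2D+4$, and renumber these layers as $R,\dots,R+D$. Put layers $0,\dots,R-1$ in front, each with one entry. In layers $1,\dots,R$, let $Q_k$ be the square of the entry of the previous layer.

\paragraph{The instance}
We introduce a variable $\xi_k$ for each entry. For $h\le R$, write $\omega_h$ for the only variable of layer $h$. For every monomial $\pm\xi_a\xi_b$ of every $Q_k$, create the gadget $\Gamma(\pm\xi_a,\xi_b,\xi_k)$. Then add at least one gadget $\Gamma(0,0,\xi_k)$ for each $k$, so that all variables occupy the same number $\Delta$ of argument positions.

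Let $\eta=1/(200\Delta)$, and let $F$ be the sum of all gadgets and of $\ln(1+\eta\omega_0/2)$. Lemma~\ref{lem:market} applies with $N=4\Delta+1$. By~\eqref{eq:gneg}, on the boundary of $[-\eta,\eta]^K$ we have $F\le\eta^2/2-\eta^2<0=F(0)$. So $F$ has a stationary point $\xi$ inside this box. It is nonzero, since $\nabla F(0)\ne0$.

One agent has optimal value $1+\xi_{\mathrm{out}}$, where $\xi_{\mathrm{out}}$ is the variable of the output entry. Both statements follow once we show that $\xi_{\mathrm{out}}$ has the sign of $2X-1$ and that $|\xi_{\mathrm{out}}|\le2^{-2^R}$.

\paragraph{One layer}
Let $M_h$ be the largest $|\xi_k|$ in layers $h$ and above, and let $\gamma=2/\Delta$. Consider a variable $\xi_k$ in layer $h+1$. The gadgets containing it involve only layers $h$ and above. For each of its $\Delta$ positions $p$, let $\pi_p$ be the product of the other two arguments, negated if $\xi_k$ appears negated. By~\eqref{eq:gder}, stationarity gives $\sum_p(2\pi_p\tau_p-\xi_k\tau_p')=0$. Hence
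\[
\xi_k=\gamma\sum_p\pi_p(1+\eps_p),\qquad\text{where }|\pi_p|\le M_h^2\text{ and }|\eps_p|\le21M_h^2 .
\]
Applying this to all layers above $h$ shows that $M_{h+1}\le3M_h^2$. It follows that $M_h\le2^{-2^h}$, and that $M_h$ is attained in layer $h$.

The products $\pi_p$ from the gadgets that define entry $k$ add up to $Q_k(\xi)$. Every other product has absolute value at most $M_{h+1}^2\le9M_h^4$. Therefore
\begin{equation}\label{eq:layer}
|\xi_k-\gamma Q_k(\xi)|\le2(21+9)M_h^4=60M_h^4 .
\end{equation}
We have $|\omega_0|=M_0>0$. For $h<R$, inequality~\eqref{eq:layer} gives $\omega_{h+1}\ge\omega_h^2(\gamma-60\eta^2)>0$. So $\omega:=\omega_R$ satisfies $0<\omega\le2^{-2^R}$.

\paragraph{Accumulated error}
For $k$ in layer $R+h$, put $\zeta_k=\gamma\xi_k/(\gamma\omega)^{2^h}$. Let $E_h$ be the largest $|\zeta_k-X_k|$ in that layer. Then $E_0=0$. Let $Z=2^{2^D}$, and suppose that $E_h\le1$. Then $|\zeta_a|\le Z$ throughout layer $R+h$. For $k$ in the next layer, \eqref{eq:layer} gives
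\[
|\zeta_k-Q_k(\zeta)|\le60\gamma^{-3}(\gamma\omega)^{2^{h+1}}Z^4\le30\Delta\omega^2Z^4\le\omega Z^4,
\]
where the last step uses $\omega\le\eta$. Also $|Q_k(\zeta)-X_k|\le4ZE_h$. Thus $E_{h+1}\le4ZE_h+\omega Z^4$. By induction, for all $h\le D$,
\[
E_h\le(5Z)^hZ^4\omega\le Z^{3D+4}\omega<1,
\]
since $(3D+4)2^D<2^R$. Hence $\zeta_{\mathrm{out}}$, and with it $\xi_{\mathrm{out}}$, has the sign of the nonzero integer $2X-1$. Finally, $|\xi_{\mathrm{out}}|\le M_R\le2^{-2^R}$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

We have shown that $e^{1/e}$ is the approximation threshold of Nash social welfare with additive indivisible items and concave valuations for divisible goods. In particular, the improvement of~\cite{Vis} cannot be extended to this model unless $\mathrm{P}=\mathrm{NP}$.

For the mixed matching problem with Rado valuations, we only locate the threshold between $1+c$ and $1.37$. The algorithm applies to all locally additive concave valuations. We do not know whether subadditivity alone suffices to beat $e^{1/e}$.

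The main question that we leave open is whether $e^{1/e}$ can be achieved for Rado valuations when all goods are indivisible. The long cycles of Lemma~\ref{lem:market} are one obstacle: rounding such a cycle changes many slots of an agent at once, while cutting it wastes a good. It would also be interesting to know whether~\eqref{prog:eg} with Rado valuations can be solved exactly in polynomial time with an oracle for PosSLP.

\end{document}
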